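\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\expec}{\mathbf E}
\newcommand{\prob}{\mathbb P}
\newcommand{\probq}{\mathbb Q}
\newcommand{\theory}{\mathcal O}
\newcommand{\hilb}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\ent}{\mathsf{ENT}}
\newcommand{\sep}{\mathsf{SEP}}
\newcommand{\fc}{\mathbf n}
\newcommand{\lc}{\mathbf m}
\newcommand{\dom}{\mathbf K}
\newcommand{\risk}{\mathbf R}
\newcommand{\kl}{\mathbf D}
\newcommand{\entropy}{\mathbf H}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\gain}{\mathsf{Gain}}
\newcommand{\cover}{\mathsf{Cover}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem*{defA}{Definition A}
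\newtheorem*{defB}{Definition B}
\newtheorem*{defC}{Definition C}
\newtheorem*{thmD}{Theorem D}
\newtheorem*{corD}{Corollary D$'$}
\newtheorem*{thmDD}{Theorem D$''$}
\newtheorem*{thmE}{Theorem E}
\newtheorem*{thmEE}{Theorem E$'$}

\title{Falsifiable $\iff$ Learnable, for Quantum Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a convex set of quantum states is learnable if and only if it is falsifiable, and determine the worst-case cost of the implication up to a polynomial. Suppose that $n(\epsilon)$ copies of a state suffice to refute any conjecture that is wrong by $\epsilon$. If the tests measure one copy at a time, then roughly $n(\epsilon)^2$ copies suffice to learn the state. If the tests may be entangled, this quadratic law is false. It is replaced by the composition $n(1/n(\epsilon))$: up to constant changes of scale, a power of this number is always sufficient, in any dimension, and a power of it is sometimes necessary.
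\begin{quote}
\emph{Every `good' scientific theory is a prohibition: it forbids certain things to happen.} -- Karl Popper \cite{popper63}.
\end{quote}
\end{abstract}

\setcounter{section}{-1}
\section{Introduction}

How much more evidence does it take to find the right answer than to expose a wrong one? Balduzzi \cite{balduzzi} showed that falsifiability implies learnability for theories made of deterministic predictors. He also recalled a standing objection to Popper: no observation contradicts a stochastic hypothesis. The objection matters most for quantum mechanics, where chance cannot be eliminated and observing a system disturbs it.

A stochastic hypothesis can still be refuted by a statistical test. We take the cost of such tests as the measure of falsifiability, and ask what it implies about learning. Our main result is that the implication holds for every quantum theory that is closed under mixtures, but that it obeys a different quantitative law from the classical one.

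\setcounter{subsection}{-1}
\subsection{Non-technical overview}

Nature prepares independent copies of a quantum state. A \emph{theory} is a convex set of candidate states, and a \emph{conjecture} is one member of the theory. There are two scenarios.
\begin{enumerate}[S1.]
\setcounter{enumi}{1}
\item \emph{Entangled measurement} ($\ent$). Forecaster stores the copies and measures them together.
\item \emph{Separate measurement} ($\sep$). Forecaster measures the copies one by one, choosing each measurement in the light of earlier outcomes. Sampling from a discrete classical distribution is a special case.
\end{enumerate}
The argument runs as follows. Constants are suppressed.

\begin{enumerate}[A.]
\item \emph{The risk.} The \textbf{risk of a conjecture} is the largest error it makes about the probability of an experimental outcome.

\item \emph{Learnability.} The \textbf{learning cost} $\lc(\epsilon)$ is the number of copies needed to produce a conjecture with risk at most $\epsilon$. A theory is \textbf{learnable} if this is finite for all $\epsilon$.

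\item \emph{Falsifiability.} The \textbf{falsification cost} $\fc(\epsilon)$ is the number of copies needed to refute a given conjecture whose risk exceeds $\epsilon$. A theory is \textbf{falsifiable} if this is finite for all $\epsilon$.

\item \emph{Falsifiable $\iff$ Learnable.}
\begin{itemize}
\item \textbf{Main theorem (qualitative).} In both scenarios,
\[
\{\text{falsifiable}\}\iff\{\text{learnable}\}\iff\{\text{totally bounded}\}.
\]
\item \textbf{Main theorem (quantitative).}
\begin{align*}
\sep:\quad\{\text{learning cost}\}&\le\{\text{falsification cost}\}^2\cdot\log K,\\
\ent:\quad\{\text{learning cost}\}&\le\{\text{falsification cost}\}^2\cdot\epsilon^{-2}K\log K.
\end{align*}
\end{itemize}
The number $K$ bounds the likelihood ratios in the theory, ignoring events too rare for the test to see. Its finiteness is a conclusion: falsifiability alone gives $K\le\fc(1/\fc(\epsilon))^2$. Also, $K$ never exceeds the dimension.

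\item \emph{The cost cannot be avoided} ($\ent$). At fixed $\epsilon$, the second bound is optimal up to the factor $\log K$. The composition $\fc(1/\fc(\epsilon))$ is also necessary.
\end{enumerate}

The table shows the resulting worst-case learning costs. Its first row omits logarithmic factors.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||l|l|}
\hline
falsification cost & learning cost, $\sep$ & learning cost, $\ent$\\
\hline
$\epsilon^{-p}$, $p\ge2$ & at most $\epsilon^{-2p}$ & between $\epsilon^{-(p^2-p+2)}$ and $\epsilon^{-(2p^2+2p+2)}$\\
$\exp O(\log^q\frac1\epsilon)$, $q>1$ & $\exp O(\log^q\frac1\epsilon)$ & $\exp\Theta(\log^{q^2}\frac1\epsilon)$\\
$\exp O(\frac1\epsilon)$ & $\exp O(\frac1\epsilon)$ & $\exp\exp\Theta(\frac1\epsilon)$\\
\hline
\end{tabular}
\end{center}
Since $p^2-p+2>2p$ when $p>2$, the quadratic law fails at every polynomial rate slower than the parametric one. No other fixed power can replace it.

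\subsection{Outline of the paper and summary of the main contributions}

Section~\ref{s:tools} introduces the information gain and the domination number $K$. Sections~\ref{s:ent} and~\ref{s:sep} treat the two scenarios in parallel, with definitions in $x.1$--$x.3$, main theorems in $x.4$ and proofs in $x.5$. Section~\ref{s:lower} constructs theories that are far easier to falsify than to learn. Section~\ref{s:discussion} returns to Popper and lists what remains open, including the exact exponent in the first row of the table.

The contributions are:
\begin{itemize}
\item A dimension-free bound on the covering numbers and learning cost of any convex set of quantum states, in terms of its falsification cost alone (Theorems~D and~D$''$, $\ent$).
\item A disproof of the quadratic law for quantum theories, by examples that match the form of this bound (Theorems~E and~E$'$).
\item A proof that the quadratic law survives, up to the factor $\log K$, when tests are unentangled (Theorem~D, $\sep$). Entangled measurement is therefore the cause of the failure.
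\end{itemize}

\subsection{Related work}

Balduzzi \cite{balduzzi} measures falsifiability by counting the labelings that a theory excludes. Our definition is instead the minimax cost of goodness-of-fit testing, known in quantum information as state certification. Computational links between refuting and learning classifiers appear in \cite{vadhan,kothari}.

The closest results are classical. Gerber and Polyanskiy \cite{gerber} observed that $\lc\asymp\epsilon^2\fc^2$ in several standard models, and suggested that the relation may be universal. Jia and Polyanskiy \cite{jia} proved the upper bound on $\lc$, up to a logarithm, for orthosymmetric convex sets of Gaussian means, and showed that the reverse inequality can fail. Ermakov \cite{ermakov} proved that a bounded, symmetric, convex set of Gaussian means admits consistent tests only if it is relatively compact.

For the set of all states on $\mathbb C^d$, at small fixed $\epsilon$, the two costs have order $d$ and $d^2$ under entangled measurement \cite{ow15,bow,ow16,haah}, and $d^{3/2}$ and $d^3$ under separate measurement \cite{bubeck,chen22,chen23}. Both pairs fit a quadratic law. We know of no earlier result for general convex sets of states.

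Our examples are built from quantum fingerprints \cite{buhrman}, which evade a classical square-root bound in communication complexity \cite{newman}. Other borrowed techniques are credited where they are used.

\subsection{Notation}

\begin{center}
\begin{tabular}{|l|l||l|l|}
\hline
separable Hilbert space & $\hilb$ & theory & $\theory$\\
trace distance $\frac12\|\rho-\sigma\|_1$ & $\dist$ & risk & $\risk$\\
distance $(1-\|\sqrt\rho\sqrt\sigma\|_1)^{1/2}$ & $b$ & learning cost & $\lc$\\
relative entropy & $\kl$ & falsification cost & $\fc$\\
von Neumann entropy & $\entropy$ & domination number & $\dom$\\
positive part of $A$ & $A_+$ & information gain & $\gain$\\
\hline
\end{tabular}
\end{center}
A state is a positive operator of trace one. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. For probability distributions, $\dist$ is total variation. Logarithms are natural, $0<\epsilon\le1$, and $C$ denotes an absolute constant that may vary between occurrences. \emph{All theories are nonempty and convex.}

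\section{The information gain and the domination number}
\label{s:tools}

We use the following standard facts \cite{watrous}. The function $b$ is a metric, it does not increase under measurement, and $b^2$ is jointly convex. Further,
\begin{equation}\label{e:facts}
b^2\le\dist,\qquad b^2\le\tfrac12\kl,\qquad
\dist(\rho^{\otimes n},\sigma^{\otimes n})\le\min\big\{n\,\dist(\rho,\sigma),\ \sqrt{2n}\,b(\rho,\sigma)\big\}.
\end{equation}
The functions $\log x$, $\sqrt x$ and $-1/x$ are operator monotone. In particular, $\rho\le L\sigma$ implies $\kl(\rho\|\sigma)\le\log L$.

\begin{defn}[information gain]
Let $\pi$ be a prior on finitely many states $\rho_i$ of finite rank, with mean $\sigma=\sum_i\pi_i\rho_i$. Its \textbf{information gain} is the Holevo quantity
\[
\gain(\pi):=\entropy(\sigma)-\sum_i\pi_i\entropy(\rho_i)=\min_{\text{states }\omega}\sum_i\pi_i\kl(\rho_i\|\omega).
\]
\end{defn}
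By Holevo's theorem, the gain bounds the mutual information between $i$ and the outcome of any measurement of $\rho_i$.

\begin{defn}[domination number]
For $\eta\ge0$, the \textbf{domination number} $\dom(\eta)$ of $\theory$ is the least integer $K\ge1$ such that, for every finite $\cS\subset\theory$, some $\omega\in\theory$ satisfies
\[
\tr(\rho-K\omega)_+\le\eta\quad\text{for all }\rho\in\cS.
\]
\end{defn}
Here and below, the least element of the empty set is $\infty$. Classically, the condition says that likelihood ratios against $\omega$ are at most $K$ once mass $\eta$ has been removed.

\begin{lem}\label{l:dim}
$\dom(\eta)\le\dom(0)\le\dim\hilb$.
\end{lem}
\begin{proof}
Assume $\dim\hilb<\infty$. Restrict to the span of the supports of the states in $\cS$, and let $\omega$ maximize the determinant over $\conv\cS$. Differentiating towards $\rho\in\cS$ gives $\tr\omega^{-1}(\rho-\omega)\le0$. Hence $\|\omega^{-1/2}\rho\,\omega^{-1/2}\|\le\tr\omega^{-1}\rho\le\dim\hilb$.
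\end{proof}

The next lemma is the smoothing argument of Datta and Renner \cite{datta}.

\begin{lem}[truncation]\label{l:trunc}
Let $0<\eta\le\frac14$ and $K=\dom(\eta)<\infty$. For every finite $\cS\subset\theory$ there are a state $\omega\in\theory$ and finite-rank states $\omega'$ and $(\rho')_{\rho\in\cS}$ such that
\[
\rho'\le2K\omega',\qquad b^2(\rho,\rho')\le4\eta,\qquad b^2(\omega,\omega')\le4\eta.
\]
\end{lem}
\begin{proof}
Take $\omega$ from the definition of $\dom$. For a finite-rank projection $P$ and a unit vector $e$ in its range, let $\Phi(X)=PXP+\tr((1-P)X)|e\rangle\langle e|$. Choose $P$ so large that $b^2(\rho,\Phi\rho)\le\eta$ for all $\rho\in\cS\cup\{\omega\}$, and set $\omega'=\Phi\omega$.

Fix $\rho\in\cS$. Put $\tau=\Phi\rho$, $A=K\omega'$ and $B=\Phi((\rho-K\omega)_+)$, so that $\tau\le A+B$ and $\tr B\le\eta$. On the support of $A+B$, the operator $G=A^{1/2}(A+B)^{-1/2}$ is a contraction with $G\tau G^*\le A$. Since $1-\re G\ge0$,
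\[
1-\re\tr G\tau\le\tr(1-\re G)(A+B)=\tr A+\tr B-\tr A^{1/2}(A+B)^{1/2}\le\eta.
\]
If $v$ purifies $\tau$, then $(G\otimes1)v$ purifies $G\tau G^*$, has norm at most $1$, and has overlap at least $1-\eta$ with $v$. Thus $\tr G\tau G^*\ge(1-\eta)^2\ge\frac12$. The normalization $\rho'$ of $G\tau G^*$ satisfies $\rho'\le2A$, and $b^2(\tau,\rho')\le\eta$ by Uhlmann's theorem. The triangle inequality finishes the proof.
\end{proof}

\section{Entangled measurement}
\label{s:ent}

In this scenario Forecaster may apply any measurement to all of its copies at once.

\setcounter{subsection}{-1}
\subsection{Setup}

A \emph{theory} $\theory$ is a convex set of states on $\hilb$. A measurement of $n$ copies is a countable family of positive operators on $\hilb^{\otimes n}$ that sum to the identity. A \emph{test} is a measurement whose outcomes are labeled `accept' or `reject'. A \emph{strategy} is a measurement whose outcomes are labeled by states.

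\subsection{The risk ($\ent$)}

\begin{defA}[risk]
If Nature prepares $\rho$, the \textbf{risk} of a state $\sigma$ is $\dist(\rho,\sigma)=\max_{0\le E\le1}\tr E(\rho-\sigma)$. The risk of the theory is
\[
\risk_\theory(\rho):=\inf_{\sigma\in\theory}\dist(\rho,\sigma).\tag{A}
\]
\end{defA}

\subsection{Learnability ($\ent$)}

\begin{defB}[learning cost, $\ent$]
The \textbf{learning cost} $\lc^\ent(\epsilon)$ is the least $m$ for which some strategy on $m$ copies has output $\hat\rho$ satisfying
\[
\prob_\rho\big[\dist(\rho,\hat\rho)\le\epsilon\big]\ge\tfrac34\quad\text{for all }\rho\in\theory.\tag{B}
\]
The theory is \textbf{learnable} if the cost is finite for all $\epsilon>0$.
\end{defB}

\subsection{Falsifiability ($\ent$)}

\begin{defC}[falsification cost, $\ent$]
The \textbf{falsification cost} $\fc^\ent(\epsilon)$ is the least integer $n\ge1/\epsilon$ such that every $\sigma\in\theory$ has a test on $n$ copies with
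\[
\prob_\sigma[\text{reject}]\le\tfrac1{10},\qquad
\prob_\rho[\text{reject}]\ge\tfrac9{10}\quad\text{for all $\rho\in\theory$ with }\dist(\rho,\sigma)>\epsilon.\tag{C}
\]
The theory is \textbf{falsifiable} if the cost is finite for all $\epsilon>0$.
\end{defC}

The requirement $n\ge1/\epsilon$ only simplifies formulas. If a theory contains two states more than $\epsilon$ apart, then it contains two at a distance in $(\epsilon,2\epsilon]$, and \eqref{e:facts} already forces $n\ge0.4/\epsilon$.

\begin{rem}[convexity is needed]
A pure state can be tested against all others with $O(\epsilon^{-2})$ copies, by projecting onto it. Yet the pure states on an infinite-dimensional space cannot be learned.
\end{rem}

\subsection{Falsifiable $\iff$ Learnable ($\ent$)}

\begin{thmD}[main theorem, $\ent$]
Let $\theory$ be falsifiable, $n=\fc^\ent(\epsilon)$ and $K=\dom(10^{-7}/n)$. Then
\[
\lc^\ent(52\epsilon)\le C\,\frac{n^2K\log(2K)}{\epsilon^2}
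\qquad\text{and}\qquad
K\le\min\Big\{\dim\hilb,\ 20\,\fc^\ent\big(10^{-8}/n\big)^2\Big\}.\tag{D}
\]
\end{thmD}

The theorem follows from a stronger statement, which also applies when Nature's state lies outside the theory. Let $\cover(\epsilon)$ be the least number of closed balls of radius $\epsilon$, centered in $\theory$, that cover $\theory$.

\begin{thmDD}[covering numbers and imperfect theories, $\ent$]
With $n$ and $K$ as above,
\[
\log\cover(4\epsilon)\le Cn^2K\log(2K).
\]
Moreover, some strategy on at most $C\epsilon^{-2}n^2K\log(2K)$ copies satisfies
\[
\expec\dist(\rho,\hat\rho)\le3\risk_\theory(\rho)+13\epsilon\quad\text{for every state }\rho.
\]
\end{thmDD}

\begin{proof}[Proof of both theorems]
The covering bound is Proposition~\ref{p:cover}. Apply Proposition~\ref{p:select} to the centers of the cover, with $m\ge144\epsilon^{-2}\log\cover(4\epsilon)$. Some center is within $\risk_\theory(\rho)+4\epsilon$ of $\rho$, which gives Theorem~D$''$. For $\rho\in\theory$, Markov's inequality gives the first bound in (D). The second is Lemma~\ref{l:dim} together with Proposition~\ref{p:dom}.
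\end{proof}

\begin{corD}[falsifiability equals learnability, $\ent$]
A theory is falsifiable if and only if it is learnable, if and only if it is totally bounded in trace distance.
\end{corD}
\begin{proof}
A falsifiable theory is totally bounded by the two theorems. A totally bounded theory is learnable by Proposition~\ref{p:select}. Given a learnable theory, test $\sigma$ by learning to accuracy $\epsilon/2$ and rejecting if the output is more than $\epsilon/2$ from $\sigma$. A majority vote over a constant number of runs gives (C).
\end{proof}

\subsection{Proofs ($\ent$)}

The first step bounds likelihood ratios. A mixture of many random states cannot be told from their mean, so falsifiability forces it to be close to the mean. The remainder is a converse to soft covering, in the spirit of \cite{shen}.

\begin{prop}[domination from falsifiability]\label{p:dom}
$\dom(9\eta)\le20\,\fc^\ent(\eta)^2$ for $0<\eta\le1$.
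\end{prop}
\begin{proof}
Put $N=\fc^\ent(\eta)$, $R=5N^2$ and $K=4R$. Fix a finite $\cS\subset\theory$ and a prior $\pi$ on $\cS$ with mean $\sigma$. Draw $\rho_1,\dots,\rho_R$ independently from $\pi$, and let $\bar\rho\in\theory$ be their average.

Expand $\bar\rho^{\otimes N}$ as the average of the $R^N$ products $\rho_{k_1}\otimes\dots\otimes\rho_{k_N}$. A product with distinct indices has expectation $\sigma^{\otimes N}$. The other products make up a fraction at most $N^2/2R=\frac1{10}$. So the test for $\sigma$ rejects $\expec\bar\rho^{\otimes N}$ with probability at most $\frac2{10}$, and hence
\begin{equation}\label{e:close}
\prob\big[\dist(\bar\rho,\sigma)\le\eta\big]\ge\tfrac79>\tfrac12.
\end{equation}

Let $\Pi_k$ project onto the support of $(\rho_k-K\sigma)_+$, and let $a_k=\tr\Pi_k\rho_k\in[0,1]$. Then $\tr(\rho_k-K\sigma)_+\le a_k$ and $\tr\Pi_k\sigma\le a_k/K$. Let $\bar a$ be the average of the $a_k$, and $\alpha=\expec\bar a$. Define
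\[
X=\sum_k\Pi_k,\qquad E=X(1+X)^{-1}.
\]
We have $0\le E\le1$ and $E\le X$. Operator monotonicity gives $E\ge\Pi_k(1+\Pi_k)^{-1}=\Pi_k/2$ for each $k$. Therefore
\[
\dist(\bar\rho,\sigma)\ge\tr E\bar\rho-\tr E\sigma\ge\frac{\bar a}2-\frac{R\bar a}K=\frac{\bar a}4 .
\]
By \eqref{e:close}, $\bar a\le4\eta$ with probability at least $\frac12$. The variance of $\bar a$ is at most $\alpha/R$, so Chebyshev's inequality gives
\[
\alpha\le4\eta+\sqrt{2\alpha/R}\le4\eta+\alpha/2+1/R.
\]
As $N\ge1/\eta$, we get $\alpha\le9\eta$.

Thus every prior $\pi$ on $\cS$ admits an $\omega\in\conv\cS$ with $\expec_{\rho\sim\pi}\tr(\rho-K\omega)_+\le9\eta$. The left side is linear in $\pi$, and convex and continuous in $\omega$. By the minimax theorem, one $\omega$ serves all $\rho\in\cS$.
\end{proof}

The second step is the heart of the proof. Any large family of comparable states carries a diffuse prior that $n$ copies cannot distinguish from its own mean. Bayesian updating does not supply such a prior, since unmeasured copies cannot be conditioned on. We find it by maximizing a partition function. Inequality \eqref{e:mgf} below is a strong data-processing inequality in dual form, in the tradition of \cite{ahlswede}. The final computation is a second-moment argument with a quantum $\chi^2$-divergence; compare \cite{temme,wadhwa}.

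\begin{lem}[a prior that looks like its mean]\label{l:prior}
Let $\tau_1,\dots,\tau_M$ be positive definite states on a finite-dimensional space, with $\tau_i\le L\tau_j$ for all $i,j$. Let $n\ge1$ and $\lambda=100n^2L$. There is a prior $\pi$, with mean $\sigma$, such that
\[
\max_i\pi_i\le\frac{L^\lambda}M
\qquad\text{and}\qquad
\dist\Big(\sum_i\pi_i\tau_i^{\otimes n},\,\sigma^{\otimes n}\Big)\le0.06 .
\]
\end{lem}
\begin{proof}
The function $Z(\sigma)=\sum_ie^{-\lambda\kl(\tau_i\|\sigma)}$ is continuous on positive definite states and tends to zero at the boundary. Let $\sigma$ be a maximizer and set
\[
\pi_i=e^{-\lambda\kl(\tau_i\|\sigma)}/Z(\sigma).
\]
Since $Z(\sigma)\ge Z(\tau_1)\ge ML^{-\lambda}$, the first claim holds.

For Hermitian $X$, let $\sigma_X$ be the state proportional to $e^{\log\sigma+X}$. Then
\[
\kl(\tau_i\|\sigma_X)=\kl(\tau_i\|\sigma)-\tr\tau_iX+\log\tr e^{\log\sigma+X}.
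\]
Now $Z(\sigma_X)\le Z(\sigma)$, and the Golden--Thompson inequality states that $\tr e^{A+B}\le\tr e^Ae^B$. Hence
\begin{equation}\label{e:mgf}
\sum_i\pi_i\,e^{\lambda\tr\tau_iX}\le\big(\tr e^{\log\sigma+X}\big)^\lambda\le\big(\tr\sigma e^X\big)^\lambda .
\end{equation}
The outer expressions agree at $X=0$, so their derivatives agree there too. This says that $\sigma=\sum_i\pi_i\tau_i$. In particular, $\tau_j\le L\sigma$ for all $j$.

Let $X_j=\sigma^{-1/2}\tau_j\sigma^{-1/2}-1$. Then $0\le1+X_j\le L$ and $\tr\sigma X_j=0$, so
\[
\tr\sigma X_j^2\le\tr\sigma(1+X_j)^2\le L\tr\sigma(1+X_j)=L.
\]
Take $X=nX_j/\lambda$ in \eqref{e:mgf}. Since $\|X\|\le1$ we have $e^X\le1+X+X^2$, and so
\begin{equation}\label{e:overlap}
\sum_i\pi_i\,e^{n\tr\tau_iX_j}\le\big(1+n^2L/\lambda^2\big)^\lambda\le e^{1/100}.
\end{equation}
Finally, put $\Gamma=\sum_i\pi_i\tau_i^{\otimes n}$ and $\Sigma=\sigma^{\otimes n}$. H\"older's inequality with exponents $4,2,4$ gives
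\[
\|\Gamma-\Sigma\|_1^2\le\big\|\Sigma^{-1/4}(\Gamma-\Sigma)\Sigma^{-1/4}\big\|_2^2
=\sum_{i,j}\pi_i\pi_j(1+\tr\tau_iX_j)^n-1 .
\]
Each $1+\tr\tau_iX_j$ is nonnegative, so by \eqref{e:overlap} the right side is at most $e^{1/100}-1<0.12^2$.
\end{proof}

\begin{prop}[covering number from falsifiability]\label{p:cover}
If $n=\fc^\ent(\epsilon)$ and $K=\dom(10^{-7}/n)$ are finite, then
\[
\log\cover(4\epsilon)\le\log2+300\,n^2K\log(3K).
\]
\end{prop}
\begin{proof}
A maximal packing is a cover, so it suffices to bound the size of any family $\rho_1,\dots,\rho_M\in\theory$ with pairwise distances greater than $4\epsilon$. Apply Lemma~\ref{l:trunc} with $\eta=10^{-7}/n$, and set
\[
\tau_i=\tfrac12(\rho_i+\omega)\in\theory,\qquad\tau_i'=\tfrac12(\rho_i'+\omega').
\]
The $\tau_i$ are pairwise more than $2\epsilon$ apart. The $\tau_i'$ are positive definite on the support of $\omega'$ and satisfy $\tau_i'\le3K\tau_j'$. Let $\pi$ be the prior that Lemma~\ref{l:prior} provides for the $\tau_i'$, with $L=3K$. Write $\sigma=\sum_i\pi_i\tau_i\in\theory$ and $\sigma'=\sum_i\pi_i\tau_i'$.

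By joint convexity, $b^2(\tau_i,\tau_i')$ and $b^2(\sigma,\sigma')$ are at most $4\eta$. By \eqref{e:facts}, removing a prime moves an $n$-th tensor power by at most $\sqrt{8n\eta}<0.001$. Hence $\dist(\sum_i\pi_i\tau_i^{\otimes n},\sigma^{\otimes n})\le0.1$, and the test for $\sigma$ rejects $\sum_i\pi_i\tau_i^{\otimes n}$ with probability at most $0.2$.

On the other hand, at most one $\tau_i$ is within $\epsilon$ of $\sigma$. So the test rejects with probability at least $0.9(1-\max_i\pi_i)$. It follows that $\frac12\le\max_i\pi_i\le L^\lambda/M$.
\end{proof}

The third step converts a cover into a strategy. This is quantum hypothesis selection, which B\u adescu and O'Donnell \cite{bo} solved with a number of copies polynomial in the logarithm of the number of candidates. To match Theorem~E$'$ we need linear dependence, so we include a proof. It combines the statistics of Yatracos \cite{yatracos}, the integral form of measurement used by Beigi and Tomamichel \cite{beigi}, and the principle that a measurement which barely depends on each copy barely disturbs it \cite{aaronson}.

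\begin{lem}\label{l:perturb}
Let $A,B$ be bounded, positive and invertible, with $e^{-\beta}B\le A\le e^\beta B$ and $0<\beta\le1$. Then $A-B=A^{1/2}RB^{1/2}$ with $\|R\|\le3\beta$, and $\|A^{-1/4}B^{1/4}-1\|\le\beta$.
\end{lem}
\begin{proof}
The operator $R=A^{-1/2}B^{1/2}\cdot B^{-1/2}(A-B)B^{-1/2}$ has norm at most $e^{\beta/2}(e^\beta-1)\le3\beta$. From $x^{-1/4}=\frac1{\pi\sqrt2}\int_0^\infty t^{-1/4}(x+t)^{-1}dt$ we obtain
\[
1-A^{-1/4}B^{1/4}=\frac1{\pi\sqrt2}\int_0^\infty\frac{A^{1/2}}{A+t}\,R\,\frac{t^{-1/4}B^{3/4}}{B+t}\,dt .
\]
The squares of the factors to the left and right of $R$ integrate to $1$ and $\pi/2$. By Cauchy--Schwarz, the norm is at most $\|R\|/(2\sqrt\pi)\le\beta$.
\end{proof}

\begin{prop}[selection]\label{p:select}
For any states $\sigma_1,\dots,\sigma_M$ there is a measurement of $m$ copies whose outcome $i$ satisfies, for every state $\rho$,
\[
\expec\dist(\rho,\sigma_i)\le3\min_j\dist(\rho,\sigma_j)+12\sqrt{\frac{\log M}m}.
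\]
\end{prop}
\begin{proof}
Let $\beta=\sqrt{(\log M)/m}$. The claim is trivial unless $0<\beta\le1$. Choose projections $P_{ij}$ with $\tr P_{ij}(\sigma_j-\sigma_i)=\dist(\sigma_i,\sigma_j)$, and let $X_{ij}=P_{ij}-\tr P_{ij}\sigma_i$. Then $\|X_{ij}\|\le1$ and
\begin{equation}\label{e:yatracos}
\dist(\rho,\sigma_i)-2\,\dist(\rho,\sigma_j)\le\tr\rho X_{ij}\le\dist(\rho,\sigma_i).
\end{equation}
Define
\[
Z_i=\sum_j\big(e^{\beta X_{ij}}\big)^{\otimes m},\qquad W=\sum_iZ_i^{-1/2},\qquad (Vv)(i,t)=Z_i^{-1/4}(W+t)^{-1}v .
\]
Since $\int_0^\infty W(W+t)^{-2}dt=1$, the map $V$ is an isometry from $\hilb^{\otimes m}$ into the square-integrable $\hilb^{\otimes m}$-valued functions on $\{1,\dots,M\}\times(0,\infty)$. Forecaster applies $V$ and measures $i$.

Write $\langle\cdot\rangle$ for expectation in the state $V\rho^{\otimes m}V^*$. Let $\sigma_k$ be a nearest candidate to $\rho$, and $\delta=\dist(\rho,\sigma_k)$. Let $Y_a$ be the observable that acts in branch $i$ as $X_{ik}$ on copy $a$. Let $y$ act in branch $i$ as the scalar $\tr\rho X_{ik}$.

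\medskip\noindent\emph{Claim 1.} $|\langle Y_a-y\rangle|\le8\beta$ for each $a$.

Define $Z_i',W',V'$ in the same way, but with the identity in tensor position $a$. Lemma~\ref{l:perturb} applies to $(Z_i,Z_i')$ and, by operator monotonicity, to $(W,W')$. Write $W-W'=W^{1/2}RW'^{1/2}$. Then
\[
(Vv-V'v)(i,t)=-Z_i^{-1/4}\frac{W^{1/2}}{W+t}\,R\,\frac{W'^{1/2}}{W'+t}\,v+\big(Z_i^{-1/4}Z_i'^{1/4}-1\big)(V'v)(i,t).
\]
Because $\sum_i\|Z_i^{-1/4}u\|^2=\|W^{1/2}u\|^2$, the first term has total squared norm at most
\[
9\beta^2\int_0^\infty\big\|W'^{1/2}(W'+t)^{-1}v\big\|^2dt=9\beta^2\|v\|^2.
\]
The second term has norm at most $\beta\|v\|$. So $\|V-V'\|\le4\beta$. The isometry $V'$ leaves copy $a$ untouched, so $Y_a-y$ has expectation zero in $V'\rho^{\otimes m}V'^*$. As $\|Y_a-y\|\le1$, the claim follows.

\medskip\noindent\emph{Claim 2.} $\frac1m\sum_a\langle Y_a\rangle\le\delta+4\beta$.

In branch $i$, the operator $\exp(\frac\beta2\sum_aY_a)$ is the square root of one summand of $Z_i$, so it is at most $Z_i^{1/2}$. Also $\sum_i\int_0^\infty(W+t)^{-2}dt=MW^{-1}\le MZ_k^{1/2}$. Therefore
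\[
\Big\langle\exp\Big(\frac\beta2\sum_aY_a\Big)\Big\rangle\le M\tr\rho^{\otimes m}Z_k^{1/2}\le M\big(\tr\rho^{\otimes m}Z_k\big)^{1/2}\le M^{3/2}e^{m(\beta\delta+\beta^2)/2}.
\]
The last step uses $\tr\rho e^{\beta X_{kj}}\le1+\beta\delta+\beta^2$, which follows from \eqref{e:yatracos}. Jensen's inequality and $\log M=m\beta^2$ give the claim.

\medskip
By \eqref{e:yatracos} and the two claims, $\expec\dist(\rho,\sigma_i)-2\delta\le\langle y\rangle\le\delta+12\beta$.
\end{proof}

\section{Separate measurement}
\label{s:sep}

We now take away Forecaster's quantum memory. The dependence on the domination number improves exponentially.

\setcounter{subsection}{-1}
\subsection{Setup}

A \emph{separate} measurement treats the copies in turn. It applies to each copy a measurement with countably many outcomes, chosen as a function of the earlier outcomes. Coin flips can be included among the outcomes.

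\subsection{The risk ($\sep$)}

Definition~A is unchanged.

\subsection{Learnability ($\sep$)}

\begin{defB}[learning cost, $\sep$]
The cost $\lc^\sep(\epsilon)$ is defined by (B), with strategies restricted to separate measurements.
\end{defB}

\subsection{Falsifiability ($\sep$)}

\begin{defC}[falsification cost, $\sep$]
The cost $\fc^\sep(\epsilon)$ is defined by (C), with tests restricted to separate measurements.
\end{defC}

Each $\sep$ cost is at least its $\ent$ counterpart. They are equal for a classical theory, meaning one whose states are diagonal in a common basis, since measuring in that basis loses nothing.

\subsection{Falsifiable $\iff$ Learnable ($\sep$)}

\begin{thmD}[main theorem, $\sep$]
Let $\theory$ be $\sep$-falsifiable, $n=\fc^\sep(\epsilon)$ and $K=\dom(10^{-7}/n)$. Then
\[
\lc^\sep(2\epsilon)\le Cn^2\log(2K)
\qquad\text{and}\qquad
K\le\min\Big\{\dim\hilb,\ 20\,\fc^\sep\big(10^{-8}/n\big)^2\Big\}.\tag{D}
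\]
\end{thmD}
\begin{proof}
Since $\fc^\ent\le\fc^\sep$, section~\ref{s:ent} gives the bound on $K$ and shows that $\theory$ is totally bounded. Let $m=n\lceil10^6n\log(2K)\rceil$. Choose a finite $\cS\subset\theory$ that comes within $\min\{\epsilon,1/(100m)\}$ of every state in $\theory$.

Assign to each separate strategy on $m$ copies its vector of failure probabilities $(\prob_\rho[\dist(\rho,\hat\rho)>\epsilon])_{\rho\in\cS}$. These vectors form a convex set, because Forecaster may randomize. By Proposition~\ref{p:bayes}, for each prior on $\cS$ some vector has average at most $0.2$. By the separating hyperplane theorem, some vector has all entries at most $0.21$. By \eqref{e:facts}, the corresponding strategy learns every state of $\theory$ to within $2\epsilon$ with probability at least $0.78$.
\end{proof}

The square cannot be improved: the set of all states on $\mathbb C^d$ has costs of order $d^{3/2}$ and $d^3$ \cite{bubeck,chen23}.

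\begin{corD}[falsifiability equals learnability, $\sep$]
A theory is $\sep$-falsifiable if and only if it is $\sep$-learnable, if and only if it is totally bounded.
\end{corD}
\begin{proof}
Argue as for $\ent$, with the following replacement for Proposition~\ref{p:select}. Estimate each $\tr\rho X_{ij}$ on its own batch of copies, and output the $\sigma_i$ whose largest estimate is smallest. If all estimates are accurate to within $\epsilon$, then by \eqref{e:yatracos} the output has risk at most $3\min_j\dist(\rho,\sigma_j)+2\epsilon$.
\end{proof}

\subsection{Proofs ($\sep$)}

We need a weak form of Jayram's chain rule for Hellinger distance \cite{jayram}.

\begin{lem}\label{l:chain}
Let $\prob$ and $\probq$ be laws of $n$ successive outcomes, given by conditional laws $\prob_t$ and $\probq_t$ that depend on the first $t-1$ outcomes. Let $h_t=1-\sum_y\sqrt{\prob_t(y)\probq_t(y)}$. If $\expec_\prob\sum_th_t\le B$ and $B>0$, then $\dist(\prob,\probq)\le4B^{1/3}$.
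\end{lem}
\begin{proof}
Assume $B<1$ and put $x=B^{2/3}$. Let $\tilde\probq$ use $\probq_t$ while $h_1+\dots+h_t\le x$, and $\prob_t$ afterwards. Normalize $\sqrt{\prob_t\tilde\probq_t}$ to a conditional law at each step. Along every sequence of outcomes, the product of the normalizing constants is at least $1-x$. Hence $\sum\sqrt{\prob\tilde\probq}\ge1-x$, and so $\dist(\prob,\tilde\probq)\le\sqrt{2x}$.

The laws $\probq$ and $\tilde\probq$ agree on sequences with $\sum_th_t\le x$. By Markov's inequality,
\[
\dist(\probq,\tilde\probq)\le\tilde\probq\Big[\sum_th_t>x\Big]\le B/x+\sqrt{2x}.
\]
Adding the two bounds gives $(1+2\sqrt2)B^{1/3}$.
\end{proof}

The next proof uses the information gain as a potential, following the conditioning arguments of \cite{raghavendra,brandao}.

\begin{prop}[conjectures and refutations]\label{p:bayes}
Let $n$ and $K$ be as in Theorem~D, and let $L=\lceil10^6n\log(2K)\rceil$. Suppose $\rho$ is drawn from a known prior on a finite $\cS\subset\theory$. Then some separate strategy on $nL$ copies has $\prob[\dist(\rho,\hat\rho)>\epsilon]\le0.2$.
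\end{prop}
\begin{proof}
The strategy plays $L$ rounds. In each round it conjectures the posterior mean, which lies in $\theory$, runs the test for that conjecture on $n$ fresh copies, and updates the posterior on all the outcomes. It outputs the conjecture of a uniformly random round.

Take the truncations $\rho'$ of Lemma~\ref{l:trunc} with $\eta=10^{-7}/n$. For a prior $\pi$ on $\cS$, let $\gain'(\pi)$ be the information gain of the truncated states. Since $\rho'\le2K\omega'$, we have $0\le\gain'\le\log(2K)$.

Condition on the history at the start of a round. Let $\pi_t$ be the posterior after $t$ measurements of the round. Let $\sigma_t$ and $\sigma_t'$ be the means of $\rho$ and $\rho'$ under $\pi_t$. Put $\Delta=\gain'(\pi_0)-\expec\gain'(\pi_n)$. The posteriors form a martingale and $\gain'$ is concave, so for $t\le n$,
\[
\expec\kl(\sigma_t'\|\sigma_0')=\entropy(\sigma_0')-\expec\entropy(\sigma_t')=\gain'(\pi_0)-\expec\gain'(\pi_t)\le\Delta .
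\]
Let $\prob$ be the actual law of the round's outcomes, and $\probq$ their law if the state were $\sigma_0$. At step $t$, the two conditional laws arise from applying the same measurement to $\sigma_{t-1}$ and to $\sigma_0$. Joint convexity gives $b^2(\sigma_t,\sigma_t')\le4\eta$. By the triangle inequality and \eqref{e:facts},
\[
h_t\le b^2(\sigma_{t-1},\sigma_0)\le3\Big(4\eta+\tfrac12\kl(\sigma_{t-1}'\|\sigma_0')+4\eta\Big).
\]
Let $f$ be the $\pi_0$-probability that $\dist(\rho,\sigma_0)>\epsilon$. The test rejects with probability at least $0.9f$ under $\prob$, and at most $0.1$ under $\probq$. Lemma~\ref{l:chain} gives
\[
0.9f-0.1\le4\big(24n\eta+\tfrac32n\Delta\big)^{1/3}.
\]
Now average over histories and rounds. The terms $\Delta$ telescope, so their average is at most $\log(2K)/L\le10^{-6}/n$. By concavity of the cube root, the right side averages to at most $4(3.9\cdot10^{-6})^{1/3}<0.08$. Hence the average of $f$ is at most $0.2$.
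\end{proof}

\section{Fingerprinted theories}
\label{s:lower}

This section shows that the difference between the two main theorems is real. The idea is to attach a quantum fingerprint to a classical distribution. The fingerprint appears often enough to expose a wrong conjecture. It appears so rarely, however, that errors about the fingerprint itself matter only at a much finer resolution.

\setcounter{subsection}{-1}
\subsection{Setup}

Fix integers $k,r\ge1$ and an amplitude $0<a\le1$. Let $\theta$ be a $kr\times r$ matrix of signs, with $s=kr^2$ entries $\theta_u$. Its \emph{classical part} $\tau_\theta$ is the diagonal state on $\mathbb C^{2s}$ with entries $(1\pm a\theta_u)/2s$. Its \emph{fingerprint} is the state
\[
\phi_\theta=G_\theta G_\theta^*\quad\text{on }\mathbb C^{r+kr},\qquad\text{where }
G_\theta=\frac1{\sqrt{2r}}\begin{pmatrix}I_r\\ \theta/\sqrt{kr}\end{pmatrix}.
\]
For a distribution $\mu$ on sign matrices, write $\tau_\mu$ and $\phi_\mu$ for the averages. Our theories consist of direct sums of such states with fixed weights. By measuring which summand a copy lies in, Forecaster obtains an undisturbed copy of that summand.

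\subsection{Easily falsified, hard to learn ($\ent$)}

\begin{thmE}[the composition is necessary]
Let $N:(0,1]\to[1,\infty)$ be any function such that $\epsilon^2N(\epsilon)$ is nonincreasing. There is a single theory such that, for every integer $J\ge4$ and $\epsilon=2^{-J}$,
\[
\fc^\ent(5\epsilon)\le CJ^3N(\epsilon)
\qquad\text{and}\qquad
\lc^\ent(\epsilon/8)\ge\frac{N\big(1/N(\epsilon)\big)}{4000\,J^2\epsilon^2N(\epsilon)}.\tag{E}
\]
\end{thmE}

The hypothesis implies $N(1/N(\epsilon))\ge N(\epsilon)^2$, so the lower bound is at least $N(1/N(\epsilon))^{1/2}/4000$. The choices $N(\epsilon)=\epsilon^{-p}$, $\epsilon^{-2}\exp(\log^q\frac1\epsilon)$ and $e^{2/\epsilon}$ give the lower bounds in the table of the introduction. The upper bounds there follow by substitution in the two versions of Theorem~D.

\begin{thmEE}[the factor $K$ is necessary]
Let $\epsilon\le\frac12$, and let $k,r\ge1$ be integers with $kr^2\ge40$. There is a theory in dimension at most $4kr^2$ with
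\[
\dom(0)\le Ck,\qquad\fc^\ent(\epsilon)\le Cr/\epsilon^3,\qquad\lc^\ent(1/11)\ge kr^2/2000.
\]
\end{thmEE}

Thus, at any small fixed $\epsilon$, the bound $n^2K\log(2K)$ is optimal in $n$ and $K$ simultaneously, apart from the logarithm. Taking $r=1$ shows that the falsification cost at a single resolution puts no dimension-free bound on the learning cost.

\subsection{Proofs}

\begin{thm}[B\u adescu, O'Donnell and Wright \cite{bow}]\label{t:bow}
Let $\phi$ be a state on a finite-dimensional space, and $0<\gamma\le1$. There is a test on at most $C/\gamma^2$ copies that accepts $\phi$, and rejects every state $\phi'$ with $\|\phi'-\phi\|_2>\gamma$, each with probability at least $\frac23$.
\end{thm}
A majority vote lowers the error to $\delta$ at the cost of a factor $O(\log\frac1\delta)$.

\begin{lem}[the fingerprint detects errors in the classical part]\label{l:faithful}
\[
\dist(\tau_\mu,\tau_\nu)\le a\min\big\{1,\ \sqrt r\,\|\phi_\mu-\phi_\nu\|_2\big\}.
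\]
\end{lem}
\begin{proof}
Let $x=\expec_\mu\theta-\expec_\nu\theta$. Then $\dist(\tau_\mu,\tau_\nu)=\frac a{2s}\sum_u|x_u|$. This is at most $a$, and at most $a\|x\|_2/(2\sqrt s)$. The off-diagonal blocks of $\phi_\mu-\phi_\nu$ are $x/(2r\sqrt{kr})$ and its transpose, so $\|\phi_\mu-\phi_\nu\|_2^2\ge\|x\|_2^2/(2rs)$.
\end{proof}

\begin{lem}[the fingerprint does not make learning easy]\label{l:hard}
Let $s\ge40$, and let $\Theta$ contain at least half of all sign matrices. Suppose that a theory contains the states $\rho_\theta=w\tau_\theta\oplus\eta\phi_\theta\oplus\xi$ for all $\theta\in\Theta$, where the weights $w,\eta>0$ and the positive operator $\xi$ are fixed. Then
\[
\lc^\ent(wa/8)\ge\frac s{2000\,(wa^2+\eta)}.
\]
\end{lem}
\begin{proof}
Draw $\theta$ uniformly from $\Theta$, and run a successful strategy on $m$ copies. Let $\rho_{\hat\theta}$ be a nearest state of the family to its output. With probability at least $\frac34$ we have $\dist(\rho_\theta,\rho_{\hat\theta})\le wa/4$, and then $\theta$ and $\hat\theta$ differ in at most $s/4$ entries. By Hoeffding's inequality, a Hamming ball of radius $s/4$ contains a fraction at most $2e^{-s/8}$ of $\Theta$. Fano's inequality gives
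\[
I(\theta;\hat\theta)\ge\tfrac34(s/8-\log2)-\log2\ge s/16 .
\]

For an upper bound, condition on the summands in which the copies lie. These are independent of $\theta$. Suppose Forecaster receives $\ell$ classical parts and $v$ fingerprints. Each classical part has relative entropy at most $a^2$ from the maximally mixed state. It can only help Forecaster to replace each fingerprint by its purification $G_\theta$, viewed as a unit vector. These vectors lie in a fixed space of dimension $s+1$, so their $v$-th tensor powers lie in a fixed space of dimension $\binom{v+s}s$. Since $\log(1+x)\le\sqrt x$, the information gain is at most
\[
\ell a^2+\log\binom{v+s}s\le\ell a^2+v\log\Big(1+\frac sv\Big)+s\log\Big(1+\frac vs\Big)\le\ell a^2+2\sqrt{vs}.
\]
Put $z=m(wa^2+\eta)/s$. Holevo's theorem and Jensen's inequality give $\frac1{16}\le z+2\sqrt z$, which forces $z\ge1/2000$.
\end{proof}

\begin{proof}[Proof of Theorem E]
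Note that $N(\epsilon)\ge\epsilon^{-2}$. For $j\ge4$ put
\[
\epsilon_j=2^{-j},\qquad w_j=j^{-2},\qquad a_j=j^2\epsilon_j\le1,\qquad\eta_j=1/N(\epsilon_j),\qquad k_j=\lceil\eta_jN(\eta_j)\rceil .
\]
Then $\eta_j\le\epsilon_j^2$, $\eta_{j+1}\le\eta_j/4$, $4^j\le k_j\le2\eta_jN(\eta_j)$, and $\sum_j(w_j+\eta_j)<1$. The theory consists of all states
\[
\xi\oplus\bigoplus_{j\ge4}\big(w_j\tau_{\mu_j}\oplus\eta_j\phi_{\mu_j}\big).
\]
Here component $j$ has parameters $(k,r,a)=(k_j,1,a_j)$, the distributions $\mu_j$ are arbitrary, and $\xi$ is a one-dimensional summand carrying the remaining weight. The theory is convex.

\medskip\noindent\emph{Learning.} Freeze every component except the $J$-th, and apply Lemma~\ref{l:hard}. Since $w_Ja_J=\epsilon$ and $w_Ja_J^2+\eta_J\le2J^2\epsilon^2$, we obtain the second bound in (E).

\medskip\noindent\emph{Falsification.} Given two states $\rho,\sigma$ of the theory, let $g_j$ be the Hilbert--Schmidt distance between their $j$-th fingerprints. By Lemma~\ref{l:faithful} and Cauchy--Schwarz,
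\begin{equation}\label{e:sum}
\dist(\rho,\sigma)\le\sum_j\epsilon_j\min\{1,g_j\}+\sum_j\eta_j\min\{1,\sqrt{k_j}\,g_j\}.
\end{equation}
For $j\le J$, define $\gamma_j\le1$ by $\gamma_j^{-2}=J^2\eta_jN(\epsilon)$. Suppose that $g_j\le\gamma_j$ for all $j\le J$. We bound the terms of \eqref{e:sum} in four groups.
\begin{itemize}
\item In the first sum, terms with $j\le J$ satisfy $(\epsilon_jg_j)^2\le\epsilon_j^2N(\epsilon_j)/(J^2N(\epsilon))\le\epsilon^2/J^2$. They contribute at most $\epsilon$.
\item Its terms with $j>J$ contribute at most $\epsilon$.
\item In the second sum, terms with $\eta_j\ge\epsilon$ have $j\le J$, and satisfy $\eta_j^2k_jg_j^2\le2\eta_j^2N(\eta_j)/(J^2N(\epsilon))\le2\epsilon^2/J^2$. They contribute at most $\sqrt2\,\epsilon$.
\item Its terms with $\eta_j<\epsilon$ contribute at most $\frac43\epsilon$.
\end{itemize}
The total is less than $5\epsilon$. Hence $\dist(\rho,\sigma)>5\epsilon$ implies $g_j>\gamma_j$ for some $j\le J$.

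To test $\sigma$, run the test of Theorem~\ref{t:bow} on each fingerprint $j\le J$, with threshold $\gamma_j$ and error $1/(20J)$. Reject if any of these tests rejects. Test $j$ needs $O(J^3\eta_jN(\epsilon))$ fingerprints, and $\eta_jN(\epsilon)\ge1$. By a Chernoff bound, $CJ^3N(\epsilon)$ copies supply enough fingerprints for all the tests with probability at least $\frac{19}{20}$. This gives the first bound in (E).
\end{proof}

\begin{proof}[Proof of Theorem E$'$]
There is an absolute constant $C_0$ such that at least half of all $kr\times r$ sign matrices have $\|\theta\|\le C_0\sqrt{kr}$ \cite[Theorem~4.4.5]{vershynin}. Let $\Theta$ be the set of these matrices. Take $a=1$, $\eta=\epsilon/2$ and $w=1-\eta$, and let
\[
\theory=\conv\{w\tau_\theta\oplus\eta\phi_\theta:\theta\in\Theta\}.
\]

\noindent\emph{Domination.} Let $\mu$ be uniform on $\Theta$. It is invariant under changing the sign of any row, so $\expec_\mu\theta=0$ and $\expec_\mu\theta\theta^*=rI$. Hence $\tau_\mu=I/2s$ and $\phi_\mu=\frac1{2r}(I_r\oplus\frac1kI_{kr})$. It follows that $\tau_\theta\le2\tau_\mu$ and $\phi_\theta\le\frac{1+C_0^2}{2r}I\le(1+C_0^2)k\,\phi_\mu$.

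\medskip\noindent\emph{Falsification.} If two states of $\theory$ are more than $\epsilon$ apart, then their classical parts are more than $\epsilon/2$ apart. By Lemma~\ref{l:faithful}, their fingerprints differ by more than $\epsilon/(2\sqrt r)$ in Hilbert--Schmidt norm. Theorem~\ref{t:bow} detects this with $O(r/\epsilon^2)$ fingerprints, which $O(r/\epsilon^3)$ copies supply with high probability.

\medskip\noindent\emph{Learning.} Apply Lemma~\ref{l:hard}, noting that $wa/8\ge1/11$ and $wa^2+\eta=1$.
\end{proof}

\section{Discussion}
\label{s:discussion}

Popper held that knowledge grows through conjectures and refutations \cite{popper63}. For convex theories and independent copies, the results support three conclusions.
\begin{enumerate}[1.]
\item \emph{Stochasticity is no obstacle.} Once refutation is read statistically, the implication proved by Balduzzi for deterministic predictors holds for quantum theories, and so does its converse.
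\item \emph{Without entangled measurement, attempted refutations suffice for learning.} The strategy of Proposition~\ref{p:bayes} performs no experiment other than testing its current conjecture. It does need the full record of each test, and Bayes' rule, to choose the next one.
\item \emph{With entangled measurement, refuting and discovering come apart.} In Theorem~E$'$, a bounded number of copies exposes any substantially wrong conjecture, while the number needed to find a good one grows linearly with the dimension.
\end{enumerate}

Two quantitative gaps remain. When the falsification cost is $\epsilon^{-p}$, we have determined the worst-case learning exponent only up to a factor that tends to $2$ as $p$ grows. That factor comes from the square in Proposition~\ref{p:dom}. We also do not know whether the factor $\log K$ is needed under entangled measurement. Finally, all of our bounds count copies. They say nothing about the computation needed to construct or perform the measurements.

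\end{document}
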